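\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=2.2cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\hi}{\mathcal H}
\newcommand{\hk}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Li}{\mathcal L}
\newcommand{\kk}{\mathfrak k}
\newcommand{\C}{\mathbb C}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title[Quantum Markov chains without ergodicity]{Equivalence classes and limit models in system identification for quantum Markov chains without ergodicity}
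\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identification of a finite-dimensional quantum Markov chain from its output, with no assumption on ergodicity or on the initial state. We first determine which pairs of dynamics and initial state give the same output. We then show that, within distance $\delta$ of an arbitrary chain, the output of $n$ steps is statistically close to that of an explicit reduced chain in which each ergodic phase is shrunk to a point. The Le Cam distance is $O(\delta+\sqrt n\,\delta^2+e^{-cn})$, uniformly over initial states and time-dependent perturbations, and the first two terms are attained. The local limit model is the output of a continuous-time quantum Markov process observed for unit time. For primitive chains it is the Gaussian model of Gu\c t\u a and Kiukas. As an application, the stationary output shows Heisenberg scaling near a chain exactly when that chain has more than one stationary state.
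\end{abstract}

\maketitle

\section{Introduction}

The dynamics of an open quantum system often has to be inferred from the field which the system emits. In discrete time this is modelled by a quantum Markov chain: an isometry $V:\hi\to\hi\otimes\hk$ is applied repeatedly to a system $\hi$, and the observer receives the emitted noise units $\hk$. One would like to know which features of $V$ this output determines, and what the estimation problem looks like when the number $n$ of steps is large.

Gu\c t\u a and Kiukas \cite{GK} answered both questions for primitive chains, that is, aperiodic chains with a unique stationary state of full rank. The stationary output determines $V$ up to a phase and a unitary conjugation. Along a one-parameter family, on the scale $n^{-1/2}$, it converges in Le Cam distance to a family of coherent states; this is local asymptotic normality (LAN). The most general extension known to us is due to Girotti, Kiukas and Gu\c t\u a \cite{GKG}. They treat all parameters of an irreducible chain, on neighbourhoods of radius $n^{-1/2+\epsilon}$ with $\epsilon$ small, and find that periodicity turns the limit into a mixture of Gaussian models. Both papers leave aside chains with several stationary states, and point to Heisenberg scaling as a sign that a different theory is needed. In this paper we give such a theory, valid at every isometry.

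The first problem is identifiability. To any chain and any initial state we attach a \emph{core}, obtained by merging equivalent ergodic components. Theorem \ref{th.ident} says that two outputs coincide if and only if the cores agree up to phases and a unitary conjugation.

The second problem, which is our main subject, is the statistical model near an arbitrary isometry $V_0$. The observables which do not decay under $V_0$ form an algebra $\N=\bigoplus_\alpha\B(\E_\alpha)$. Up to a change of basis, a perturbation of $V_0$ consists of a Hamiltonian $H\in\N$ and an operator $Z$ with $V_0^*Z=0$. From these we build a \emph{reduced chain} on $\E=\bigoplus_\alpha\E_\alpha$, which emits only the vacuum when $Z=0$ and whose jump operator is linear in $Z$. Theorem \ref{th.main} gives channels, depending only on $V_0$ and $n$, which convert the true output into the reduced one and back, with error at most
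\[
C\bigl(\delta+\sqrt n\,\delta^2+e^{-cn}\bigr).
\]
This holds for all initial states and all perturbations of size $\delta$, even if the perturbation changes arbitrarily from step to step. The error vanishes on neighbourhoods of radius $o(n^{-1/4})$, and Proposition \ref{prop.sharp} shows that its dependence on $\delta$ is attained. For primitive chains we obtain a nonparametric form of LAN (Corollary \ref{cor.noise}).

Theorem \ref{th.limit} identifies the limit when $Z$ is of order $n^{-1/2}$ and $H$ of order $n^{-1}$. It is the output of a continuous-time quantum Markov process on $\E$ during the time interval $[0,1]$. When $\E=\C$ such an output is a coherent state, which is the LAN theorem of \cite{GK}. In general $H$ can be seen in the frequencies of the emitted photons. This leads to a criterion for Heisenberg scaling (Corollary \ref{cor.heis}).

Section \ref{sec.chains} describes the structure of an arbitrary chain, and section \ref{sec.ident} deals with identifiability. Section \ref{sec.lecam} recalls the statistical notions we need. The local results are stated in section \ref{sec.local} and proved in section \ref{sec.proofs}.

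LAN for ergodic continuous-time dynamics is proved in \cite{CBG,GK2}, and nonparametric LAN for i.i.d.\ pure states in \cite{BGN}. Quadratic growth of the Fisher information in the presence of several phases was found in \cite{CG,MGLG}. Effective generators on a manifold of stationary states are familiar from metastability and adiabatic elimination \cite{ZC,MGLG2,BHS}. Those results approximate a given evolution, whereas we have to convert the whole output by channels which do not know the perturbation. Our main tool is the coherent absorber of \cite{SRZ}, which was brought into estimation in \cite{YHP,GG,GGG}. In \cite{GGG} the relaxation of system and absorber is an assumption. We add a reset, at the price of larger noise units, and prove relaxation for every chain. The passage to continuous time combines the repeated interaction limit \cite{AP} with averaging as in \cite{Davies}. Lemma \ref{lem.dil} and Theorem \ref{th.ident} are close in spirit to the theory of finitely correlated representations of Cuntz algebras \cite{BJKW,DKS}.

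\section{Quantum Markov chains}\label{sec.chains}

\subsection{Output state and peripheral spectrum}
Apart from Fock spaces, all Hilbert spaces are finite-dimensional. Identity factors are omitted, so that $XV$ means $(X\otimes 1)V$. For a sequence $\bV=(V_1,\dots,V_n)$ of maps $\hi\to\hi\otimes\hk$ we put $\bV(t)=V_t\cdots V_1:\hi\to\hi\otimes\hk^{\otimes t}$. If the $V_t$ are isometries, the output with initial state $\rho$ is
\[
\omega_n(\bV,\rho)=\tr_\hi[\bV(n)\rho\bV(n)^*].
\]
For a constant sequence we write $V(t)$ and $\omega_n(V,\rho)$, and call $T(X)=V^*XV$ the transition operator. An eigenvector is \emph{peripheral} if its eigenvalue has modulus one.

\begin{theorem}[{\cite[Theorem 8]{WP}}]\label{th.per}
Let $T$ be a transition operator. There are a space $\E=\bigoplus_\alpha\E_\alpha$, a permutation $\sigma$, a unitary $U$ on $\E$ with $U\E_\alpha=\E_{\sigma\alpha}$, and unital completely positive maps $j:\N\to\B(\hi)$ and $\pi_0:\B(\hi)\to\N$, where $\N=\bigoplus_\alpha\B(\E_\alpha)$, such that with $\vartheta(x)=U^*xU$
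\[
\pi_0j=\id,\qquad Tj=j\vartheta,\qquad \pi_0T=\vartheta\pi_0,\qquad T^n-j\vartheta^n\pi_0\to0 .
\]
\end{theorem}

The reference states this in dual form. The peripheral eigenvectors of $T_*$ span a space $0\oplus\bigoplus_\alpha\B(\E_\alpha)\otimes\rho_\alpha$, on which $T_*$ permutes the blocks and conjugates by unitaries. The predual of $\pi_0$ is $x\mapsto\bigoplus x_\alpha\otimes\rho_\alpha$. The predual of $j$ is the peripheral spectral projection, which is a limit of powers of $T_*$, followed by partial traces. The range of $j$ is the span of the peripheral eigenvectors of $T$.

\subsection{Split chains}
Transient states can make $j$ non-multiplicative. We remove this difficulty by enlarging the system.

\begin{definition}
An isometry $V$ is \emph{split} if, with $\E,U,\sigma$ as above,
\[
\hi=\bigoplus_\alpha\E_\alpha\otimes\M_\alpha,\qquad V=\bigoplus_\alpha U|_{\E_\alpha}\otimes S_\alpha,\qquad S_\alpha:\M_\alpha\to\M_{\sigma\alpha}\otimes\hk,
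\]
and there are states $\rho_\alpha$ on $\M_\alpha$ such that $\pi(X)=\bigoplus_\alpha\tr_{\M_\alpha}[\rho_\alpha\, p_\alpha Xp_\alpha]$ satisfies
\[
\pi T=\vartheta\pi,\qquad T^n-\vartheta^n\pi\to0 .
\]
Here $p_\alpha$ is the projection onto block $\alpha$, and $x\in\N$ acts on $\hi$ as $\bigoplus x_\alpha\otimes1$.
\end{definition}

The following properties are read off from the definition.
\begin{itemize}
\item[(S1)] For $x,y\in\N$ we have $xV=V\vartheta(x)$ and $\pi(xXy)=x\pi(X)y$.
\item[(S2)] $T$ has spectral radius less than one on $\ker\pi$. Its peripheral eigenvectors span $\N$, and its fixed points form the algebra $\N^U=\{x\in\N:\vartheta(x)=x\}$.
\item[(S3)] We have $\tr_\hk[S_\alpha\rho_\alpha S_\alpha^*]=\rho_{\sigma\alpha}$. The stationary states are the functionals $\tau\circ\pi$, with $\tau$ a $\vartheta$-invariant state on $\N$. They are supported on the invariant subspace $\mathcal R=\bigoplus\E_\alpha\otimes\operatorname{supp}\rho_\alpha$, and there is only one if and only if $\N^U=\C1$.
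\item[(S4)] Put $\M=\bigoplus\M_\alpha$ and $S=\bigoplus S_\alpha$. Then $\hi\subset\E\otimes\M$, and $V$ is the restriction of $U\otimes S$. The chain $S$ is itself split, with all $\E_\alpha=\C$.
\end{itemize}

\begin{lemma}\label{lem.dil}
For every isometry $V$ there are a split isometry $\hat V$ on a space $\hat\hi$, with the data $\E,U,\sigma$ of Theorem \ref{th.per}, and an isometry $J:\hi\to\hat\hi$ such that
\[
\hat VJ=JV,\qquad J^*xJ=j(x)\quad(x\in\N),\qquad\mathcal R\subset J\hi .
\]
In particular $\omega_n(V,\rho)=\omega_n(\hat V,J\rho J^*)$, and the two chains have the same stationary states.
\end{lemma}

\begin{proof}
Let $j(x)=J^*xJ$ be the minimal Stinespring dilation of $j$. Its space $\hat\hi$ is spanned by $\N J\hi$. It carries a faithful unital representation of $\N$, so $\hat\hi=\bigoplus\E_\alpha\otimes\M_\alpha$. Since $Tj=j\vartheta$, the assignment
\[
\hat V:\ \vartheta(x)J\varphi\mapsto xJV\varphi
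\]
preserves inner products. It defines an isometry with $\hat VJ=JV$ and $x\hat V=\hat V\vartheta(x)$. By the last relation, $\hat V$ maps block $\alpha$ to block $\sigma\alpha$, and $U^*\hat Vp_\alpha$ commutes with $\B(\E_\alpha)$. Hence $\hat V=\bigoplus U|_{\E_\alpha}\otimes S_\alpha$.

Put $\pi(X)=\pi_0(J^*XJ)$. This map is unital, completely positive and equal to the identity on $\N$. It is therefore an $\N$-bimodule map, which forces the form required in the definition. Also $\pi\hat T(X)=\pi_0T(J^*XJ)=\vartheta\pi(X)$. Uniformly for $x,y$ in the unit ball of $\N$,
\[
J^*\vartheta^n(x)^*\,\hat T^n(X)\,\vartheta^n(y)J=T^n(J^*x^*XyJ)=J^*\vartheta^n(x)^*\,\vartheta^n\pi(X)\,\vartheta^n(y)J+o(1).
\]
Replacing $x,y$ by $\vartheta^{-n}(x),\vartheta^{-n}(y)$ gives $\hat T^n-\vartheta^n\pi\to0$. Finally $\pi(1-JJ^*)=0$, so $\mathcal R\subset J\hi$.
\end{proof}

\section{Equivalence classes of arbitrary chains and initial states}\label{sec.ident}

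Given $(V,\rho)$, apply Lemma \ref{lem.dil} and put $\tau=\tr_\E[J\rho J^*]$. This is a block diagonal state on $\M$, and $\omega_n(V,\rho)=\omega_n(S,\tau)$ by (S4).

\begin{definition}
A \emph{core} of $(V,\rho)$ is the triple $(\M,S,\tau)$, with $\M$ cut down to the smallest subspace which contains $\operatorname{supp}\tau$ and is invariant under the Kraus operators of $S$.
\end{definition}

This subspace is the sum of its intersections with the blocks, and the blocks it meets form whole cycles of $\sigma$. Its projection $p$ satisfies $pT_S^n(1-p)p=0$, so it supports $\rho_\alpha$ for each of these blocks. Thus a core is again split, with all $\E_\alpha=\C$.

\begin{lemma}\label{lem.inj}
Let $S$ be split with all $\E_\alpha=\C$. A block diagonal initial state is determined by its outputs.
\end{lemma}

\begin{proof}
Let $d$ be the difference of two such states, and let $\{|i\rangle\}$ be the union of eigenbases of the $\rho_\alpha$. Extending $\omega_n$ linearly,
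\[
\tr[\omega_n(S,d)^2]=\sum_{i,k}\tr\bigl[d\,T^n(|i\rangle\langle k|)\,d\,T^n(|k\rangle\langle i|)\bigr]=\sum_\alpha\tr[\rho_{\sigma^n\alpha}^2]\,\tr[p_\alpha d^2]+o(1).
\]
If the left side vanishes for all $n$, then $d=0$.
\end{proof}

\begin{theorem}\label{th.ident}
Let $(V,\rho)$ and $(V',\rho')$ have the same noise space, and cores $(\M,S,\tau)$ and $(\M',S',\tau')$. Their outputs agree for all $n$ if and only if there are a unitary $w:\M\to\M'$ and a unitary $\zeta\in\operatorname{span}\{p_\alpha\}$ such that
\[
S'=wS\zeta w^*,\qquad\tau'=w\tau w^*.
\]
\end{theorem}

\begin{proof}
By (S1), $(S\zeta)(n)=S(n)\zeta_n$ for a unitary $\zeta_n\in\operatorname{span}\{p_\alpha\}$. This commutes with $\tau$, so the condition is sufficient.

For the converse we work with the direct sum $S\oplus S'$, as in \cite{GK}, and apply Lemma \ref{lem.dil} to it. Hats denote the data of this dilation. The transition operator permutes the block projections $p_\alpha$ of $\M$. Hence $p_\alpha=j(x_\alpha)$, where $x_\alpha=\pi_0(p_\alpha)$ lies between $0$ and $1$. Since $J^*x_\alpha J$ is a projection, $x_\alpha J=Jp_\alpha$. Compression to $\M$ intertwines the transition operators of $S\oplus S'$ and $S$, so by (S2) it maps the range of $j$ into $\operatorname{span}\{p_\alpha\}$. Therefore
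\[
j(x_\alpha yx_\beta)=p_\alpha j(y)p_\beta\in\delta_{\alpha\beta}\,\C\, j(x_\alpha)\qquad(y\in\hat\N).
\]
As $j$ is injective, the $x_\alpha$ are minimal projections $|e_\alpha\rangle\langle e_\alpha|$ in distinct blocks of $\hat\N$. So $J\varphi=e_\alpha\otimes v\varphi$ for $\varphi\in\M_\alpha$, where the isometry $v:\M\to\hat\M$ sends distinct blocks into distinct blocks. The relation $\hat VJ=J(S\oplus S')$ gives $\hat Sv=vS\zeta_1$ for a unitary $\zeta_1\in\operatorname{span}\{p_\alpha\}$. In the same way $\hat Sv'=v'S'\zeta_2$.

The block diagonal states $v\tau v^*$ and $v'\tau'v'^*$ have the same outputs under $\hat S$. By Lemma \ref{lem.inj} they are equal. The ranges of $v$ and $v'$ are both the invariant subspace generated by the support of this state. Hence $w=v'^*v$ is a unitary taking blocks to blocks, and the claim holds with $\zeta=\zeta_1w^*\zeta_2^*w$.
\end{proof}

An irreducible chain in its stationary state is its own core. There $\sigma$ is a single cycle, and $\zeta$ can be made scalar by changing $w$. This gives back the identifiability theorems of \cite{GK,GKG}.

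\section{Intermezzo on the Le Cam distance}\label{sec.lecam}

The Le Cam distance between two families of states $(\omega_s)$ and $(\omega'_s)$ is
\[
\Delta=\max\Bigl\{\inf_{\mathsf T}\sup_s\|\mathsf T(\omega_s)-\omega_s'\|_1,\ \inf_{\mathsf S}\sup_s\|\omega_s-\mathsf S(\omega'_s)\|_1\Bigr\},
\]
where $\mathsf T$ and $\mathsf S$ are channels. A sequence of models \emph{converges strongly} if its distance to the limit tends to zero. Procedures can then be transferred in both directions, with asymptotically equal risks for bounded losses.

It is enough to construct completely positive maps which do not increase the trace, since sending the missing weight to a fixed state at most doubles the error. We also use that, for contractions $X,Y$ and a state $\rho$,
\begin{equation}\label{eq.contr}
\|X\rho X^*-Y\rho Y^*\|_1\le2\|X-Y\|,\qquad\|X-Y\|^2\le2\|X^*Y-1\|.
\end{equation}
The next lemma is an operator version of the Gram matrix argument in \cite[Section 4]{GK}.

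\begin{lemma}\label{lem.gram}
Let $X_n(s):\E\to\E\otimes\mathcal F_n$ and $X(s):\E\to\E\otimes\mathcal F$ be isometries indexed by a compact set, with $X$ continuous. Suppose that $X_n(s)^*xX_n(s')\to X(s)^*xX(s')$ uniformly in $s,s'$, for each $x\in\B(\E)$. Then $\tr_\E[X_n(s)\rho X_n(s)^*]$ converges strongly to $\tr_\E[X(s)\rho X(s)^*]$, where the parameters are $s$ and an arbitrary state $\rho$ on $\E\otimes\M$.
\end{lemma}

\begin{proof}
Fix a basis $\{e_i\}$ of $\E$. The inner products of the vectors $\psi_n(s,i,k)=\langle e_i|X_n(s)|e_k\rangle\in\mathcal F_n$ converge uniformly to those of the corresponding vectors $\psi(s,i,k)\in\mathcal F$. Choose finitely many indices whose vectors $\psi$ form an $\epsilon$-net. For large $n$ the same indices give a $2\epsilon$-net for the $\psi_n$.

Let $\Phi_n=O_n|\Phi_n|$ and $\Phi=O|\Phi|$ be the polar decompositions of the operators with these vectors as columns. The contraction $\Upsilon_n=OO_n^*$ satisfies $\Upsilon_n\Phi_n=O|\Phi_n|\to\Phi$. Hence $\limsup_n\sup\|\Upsilon_n\psi_n-\psi\|\le3\epsilon$. Letting $\epsilon$ decrease slowly, we obtain contractions with $X(s)^*\Upsilon_nX_n(s)\to1$ uniformly. By \eqref{eq.contr}, conjugation by $\Upsilon_n$ and by $\Upsilon_n^*$ gives the required maps.
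\end{proof}

\section{Local asymptotics for arbitrary quantum Markov chains}\label{sec.local}

Fix any isometry $V_0$. The positive constants $C,c,\delta_0$ below depend only on $V_0$.

The unitary group of $\hi\otimes\hk$ acts transitively on isometries. Near $V_0$ we can therefore write $V=R_VV_0$, with $R_V$ unitary, analytic in $V$, and $R_{V_0}=1$. With $\hat V_0$ and $J$ from Lemma \ref{lem.dil}, the isometry
\begin{equation}\label{eq.ext}
\hat V=(JR_VJ^*+1-JJ^*)\hat V_0
\end{equation}
depends analytically on $V$ and satisfies $\hat VJ=JV$. The output model near $V_0$ is thus a submodel of the one near $\hat V_0$. \emph{We may and do assume that $V_0$ is split}, and $T$ denotes its transition operator.

\subsection{Local coordinates and the reduced chain}
Let $\mathcal Z=\{Z:\hi\to\hi\otimes\hk\mid V_0^*Z=0\}$. For a unitary $u\in\N$ and a contraction $Z\in\mathcal Z$, define the isometry
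\[
V_{u,Z}=V_0\,u\sqrt{1-Z^*Z}+Z .
\]
Every small perturbation has this form after a change of basis.

\begin{lemma}\label{lem.chart}
\textup{(i)} Let $G\in\operatorname{Ran}(\id-T)$ and $H\in\N^U$ be selfadjoint, and let $Z\in\mathcal Z$. Near zero, the map $(G,H,Z)\mapsto e^{iG}V_{e^{-iH},Z}\,e^{-iG}$ is an analytic chart of the manifold of isometries at $V_0$. The coordinates of a tangent vector $\dot V$ are given by
\begin{equation}\label{eq.lin}
H+G-T(G)=iV_0^*\dot V,\qquad Z=(1-V_0V_0^*)(\dot V-iGV_0).
\end{equation}
\textup{(ii)} Suppose that $\|V_t-V_0\|\le\delta\le\delta_0$ for $t=1,\dots,n$. Then $V_t=g_tV_{u_t,Z_t}\,g_{t-1}^*$ with unitaries $g_t$ on $\hi$, where $\|g_t-1\|$, $\|u_t-1\|$ and $\|Z_t\|$ are at most $C\delta$.
\end{lemma}

The changes of basis affect the output only by moving the initial state a distance $O(\delta)$.

Choose purifications $\Omega_\alpha\in\M_\alpha\otimes\A_\alpha$ of $\rho_\alpha$ with $\dim\A_\alpha=\operatorname{rank}\rho_\alpha$, and put $\A=\bigoplus\A_\alpha$. The isometry
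\[
\iota:\E\to\hi\otimes\A,\qquad\iota e=e\otimes\Omega_\alpha\quad(e\in\E_\alpha),
\]
satisfies $\iota^*X\iota=\pi(X)$ for $X\in\B(\hi)$, and $x\iota=\iota x$ for $x\in\N$. Let $\M^\perp=\bigoplus\M^\perp_\beta$ be the orthogonal complement of $S\M$ in $\bigoplus\M_\beta\otimes\hk$, and put $\kk=\M^\perp\otimes\A$. For $Z\in\mathcal Z$ define the jump operator
\[
L_Z=Z\iota:\E\to\E\otimes\kk,\qquad\text{so that}\qquad L_Z^*xL_{Z'}=\pi(Z^*xZ')\quad(x\in\N).
\]
Each $\Omega_\alpha$ has full rank on $\A_\alpha$. Hence the $L_Z$ are exactly the operators which map each $\E_\alpha$ into $\bigoplus_\beta\E_\beta\otimes\M_\beta^\perp\otimes\A_\alpha$.

Now let $V_t=V_{u_t,Z_t}$ with $\|Z_t\|\le\delta$, and continue the sequence as a constant beyond $t=n$. Put $Q_t=Z_t^*Z_t$ and $T_t(X)=u_t^*T(X)u_t$, and define
\begin{equation}\label{eq.b}
b_t=\frac12\sum_{r>t}T_{t+1}\cdots T_{r-1}\bigl(Q_r-\pi(Q_r)\bigr),\qquad h_t=2\operatorname{Im}\pi(u_t^*V_0^*b_tZ_t),
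\end{equation}
where $\operatorname{Im}x=(x-x^*)/2i$. By (S1), a product of $m$ maps $T_t$ equals $T^m$ followed by conjugation with a unitary in $\N$. So (S2) shows that the series converges, that $b_t=b_t^*\in\ker\pi$, and that $\|b_t\|\le C\delta^2$ and $\|h_t\|\le C\delta^3$.

\begin{definition}
The \emph{reduced chain} $\bW$ consists of the isometries
\[
W_t=Uu_te^{ih_t}\sqrt{1-L_{Z_t}^*L_{Z_t}}\otimes|0\rangle+L_{Z_t}:\ \E\to\E\otimes(\C|0\rangle\oplus\kk).
\]
For a state $\rho$ on $\hi\subset\E\otimes\M$, the \emph{reduced output} is $\omega_n^{\rm red}(\bV,\rho)=\tr_\E[\bW(n)\rho\bW(n)^*]$.
\end{definition}

In the reduced model the observer receives the factor $\M$ of the initial state at once. If $\bV$ is constant, so is $\bW$.

\subsection{Main results}

\subsubsection{Equivalence with the reduced chain}

\begin{theorem}\label{th.main}
There are channels $\mathsf T_n$ and $\mathsf S_n$, depending only on $V_0$ and $n$, with the following property. Let $V_t=V_{u_t,Z_t}$, with arbitrary unitaries $u_t\in\N$ and $\|Z_t\|\le\delta\le\frac12$, and let $\rho$ be any state. Then
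\[
\bigl\|\mathsf T_n(\omega_n(\bV,\rho))-\omega_n^{\rm red}(\bV,\rho)\bigr\|_1+\bigl\|\omega_n(\bV,\rho)-\mathsf S_n(\omega_n^{\rm red}(\bV,\rho))\bigr\|_1\le C\bigl(\delta+\sqrt n\,\delta^2+e^{-cn}\bigr).
\]
\end{theorem}

By \eqref{eq.ext} and Lemma \ref{lem.chart}, the same bound on the Le Cam distance holds at every isometry $V_0$, split or not, for the model of all initial states and all sequences with $\max_t\|V_t-V_0\|\le\delta\le\delta_0$.

\begin{proposition}\label{prop.sharp}
There is a split $V_0$ for which the two models in Theorem \ref{th.main} have Le Cam distance at least $c\min\{1,\delta+\sqrt n\,\delta^2\}$, for all $n\ge1$ and $\delta\le\frac14$.
\end{proposition}

\subsubsection{Nonparametric LAN for mixing chains}
Suppose that $T^n(X)\to\tr[\rho_{ss}X]\,1$, where $\rho_{ss}$ need not have full rank. Then $V_0$ is split with $\E=\C$ and $U=1$, and each $L_{Z_t}$ is a vector $z_t\in\kk$. Let $|z\rangle$ be the coherent state with amplitude $z$ in the Fock space over $\kk$.

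\begin{corollary}\label{cor.noise}
For such $V_0$, consider all initial states and all sequences with $\max_t\|V_t-V_0\|\le\delta\le\delta_0$. The model $\omega_n(\bV,\rho)$ is within Le Cam distance $C(\delta+\sqrt n\,\delta^2+e^{-cn})$ of the model $\rho\otimes\bigotimes_{t=1}^n|z_t\rangle\langle z_t|$.
\end{corollary}

\begin{proof}
The reduced output is the product of $\rho$ and the vectors $e^{i\phi_t}\sqrt{1-y_t}\,|0\rangle+z_t$, where $y_t=\|z_t\|^2$ and $\phi_t=O(\delta)$. Embed $\C\oplus\kk$ in the Fock space. The squared overlap of this vector with $|z_t\rangle$ is $e^{-y_t}|e^{i\phi_t}\sqrt{1-y_t}+y_t|^2=1-O(\delta^4)$. The two products are therefore at trace distance $O(\sqrt n\,\delta^2)$.
\end{proof}

If $z_t=z/\sqrt n$ for all $t$, the product of coherent states is unitarily equivalent to $|z\rangle$ tensored with a vacuum. This is the model of \cite{GK}, with quantum Fisher information $4\|z\|^2=4\tr[\rho_{ss}Z^*Z]$ and $Z$ given by \eqref{eq.lin}.

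\subsubsection{The limit model}
We return to general $V_0$. Let $s=(H,Z)$ with $H=H^*\in\N^U$ and $Z\in\mathcal Z$, and consider the time-independent chain
\[
V_{n,s}=V_{e^{-iH/n},\,Z/\sqrt n}.
\]
Let $\Lambda$ be the set of ratios of eigenvalues of $U$. Decompose $\ell=U^*L_Z$ as $\sum_{\lambda\in\Lambda}\ell_\lambda$ with $U^*\ell_\lambda U=\lambda\ell_\lambda$, and put
\[
\mathsf L_s=\sum_\lambda\ell_\lambda\otimes|\lambda\rangle:\E\to\E\otimes\kk\otimes\C^\Lambda,\qquad K_s=-iH-\tfrac12\mathsf L_s^*\mathsf L_s .
\]
Let $\mathcal F$ be the Bose Fock space over $L^2[0,1]\otimes\kk\otimes\C^\Lambda$. Define $\mathsf W_s:\E\to\E\otimes\mathcal F$ by its $r$-photon wave functions
\begin{equation}\label{eq.wave}
e^{(1-t_r)K_s}\,\mathsf L_s\,e^{(t_r-t_{r-1})K_s}\cdots\mathsf L_s\,e^{t_1K_s},\qquad0<t_1<\dots<t_r<1,\quad r\ge0.
\end{equation}
This is the Hudson--Parthasarathy evolution \cite{HP} with Hamiltonian $H$, jump operator $\mathsf L_s$ and vacuum input. Summing the Dyson series gives, for $x\in\B(\E)$,
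\begin{equation}\label{eq.ker}
\mathsf W_s^*x\mathsf W_{s'}=e^{\Li_{s,s'}}(x),\qquad\Li_{s,s'}(x)=K_s^*x+xK_{s'}+\mathsf L_s^*x\mathsf L_{s'}.
\end{equation}
In particular $\mathsf W_s$ is an isometry and is continuous in $s$. Put $\omega_\infty(s,\rho)=\tr_\E[\mathsf W_s\rho\mathsf W_s^*]$.

\begin{theorem}\label{th.limit}
Let $s$ range over a compact set $\Theta$.
\begin{itemize}
\item[1.] The model $\omega_n(V_{n,s},\rho)$, whose parameters are $s\in\Theta$ and an arbitrary state $\rho$, converges strongly to $\omega_\infty(s,\rho)$.
\item[2.] Suppose that for each $s\in\Theta$ there is exactly one $\vartheta$-invariant state $\tau_s$ on $\N$ with $\tau_s\circ\Li_{s,s}=0$ on $\N$. Then for any stationary states $\rho_{n,s}$ of $V_{n,s}$, the model $\omega_n(V_{n,s},\rho_{n,s})$ converges strongly to $\omega_\infty(s,\tau_s\circ\pi)$.
\end{itemize}
\end{theorem}

For example, let $V_0=1_{\C^m}\otimes S$ with $S$ primitive. Then every Hamiltonian on $\C^m$ and every jump operator with $\dim\kk$ channels occurs in the limit. If $V_0$ is the direct sum of two inequivalent primitive chains, the limit system jumps between two phases, and $H$ sets the frequency of the photon emitted at a jump. The irreducible chains of \cite{GKG} have $\E=\C^p$ with $U$ a cyclic shift, so that $H$ is a scalar.

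\subsection{Heisenberg scaling requires several stationary states}
In this subsection $V_0$ need not be split, and $\dim\hk\ge2$. We compare two time-independent chains $V^{(n)}$ and $V'^{(n)}$, both within $O(n^{-1/2})$ of $V_0$. Let $d_n$ be the trace norm of the difference of their outputs of length $n$, each chain being started in one of its stationary states.

\begin{corollary}\label{cor.heis}
If $V_0$ has a unique stationary state, then $\|V^{(n)}-V'^{(n)}\|=o(n^{-1/2})$ implies $d_n\to0$. Otherwise, for every $\epsilon>0$ there are such chains and stationary states with $\|V^{(n)}-V'^{(n)}\|=O(n^{-1})$ and $\liminf d_n\ge2-\epsilon$.
\end{corollary}

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Lemma \ref{lem.chart}}
The tangent space at $V_0$ consists of the $\dot V$ for which $iV_0^*\dot V$ is selfadjoint. The derivative of the map in (i) is $\dot V=iGV_0-iV_0(G+H)+Z$, which is equivalent to \eqref{eq.lin}. It is bijective because $\B(\hi)=\N^U\oplus\operatorname{Ran}(\id-T)$ and $\id-T$ is invertible on the second summand. The inverse function theorem gives (i).

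In the same way $(G,H,Z)\mapsto V_{e^{-iH},Z}\,e^{-iG}$ is a chart, now with selfadjoint $G\in\ker\pi$ and $H\in\N$. Its linearisation is $H+G=iV_0^*\dot V$. Put $G_n=0$. Going backwards in time, let $(G_{t-1},H_t,Z_t)$ be the coordinates of $e^{-iG_t}V_t$. Then
\[
G_{t-1}=T(G_t)+O(\delta+\|G_t\|^2).
\]
By (S2), $T$ is a strict contraction on $\ker\pi$ in a suitable norm. For small $\delta_0$, induction shows that $\|G_t\|\le C\delta$ and that the recursion stays in the chart. Take $g_t=e^{iG_t}$ and $u_t=e^{-iH_t}$. \qed

\subsection{An absorber which always relaxes}
By (S3), $S\Omega_\alpha$ is a purification of $\rho_{\sigma\alpha}$. Hence there is an isometry $B:\A\to\hk\otimes\A$, mapping $\A_{\sigma\alpha}$ into $\hk\otimes\A_\alpha$, with $S\Omega_\alpha=B\Omega_{\sigma\alpha}$. Let $\chi\in\A\otimes\A$ be a maximally entangled unit vector, and put $\hk'=\C|0\rangle\oplus(\A\otimes\hk\otimes\A)$. The absorber is the isometry
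\[
A:\hk\otimes\A\to\A\otimes\hk',\qquad A\xi=B^*\xi\otimes|0\rangle+\chi\otimes(1-BB^*)\xi ,
\]
where the first factor of $\chi$ is the new memory. Thus the memory is reset to the maximally mixed state whenever absorption fails.

For $Y:\hi\to\hi\otimes\hk$ write $\tilde Y=AY:\hi\otimes\A\to\hi\otimes\A\otimes\hk'$. The projection $P=\iota\iota^*$ commutes with $\N$. For $X\in\B(\hi)$ we have
\begin{equation}\label{eq.abs}
\tilde Y^*X\tilde Y'=Y^*XY',\qquad PXP=\pi(X)P,\qquad\tilde V_0\iota=\iota U\otimes|0\rangle .
\end{equation}

\begin{lemma}\label{lem.relax}
$P^\perp\tilde V_0(t)\to0$ as $t\to\infty$, where $P^\perp=1-P$.
\end{lemma}

\begin{proof}
Let $\Gamma=\langle0|\tilde V_0$. By \eqref{eq.abs}, $\Gamma\iota=\iota U$, and for $X\in\B(\hi)$
\[
\Gamma^*X\iota=\tilde V_0^*X\tilde V_0\,\iota U^*=T(X)\iota U^* .
\]
In particular $\Gamma^*P\Gamma=P$. The vectors $X\iota e$ span $\hi\otimes\A$, and $P^\perp X\iota=(X-\pi(X))\iota$. So (S2) gives $\Gamma^{*t}P^\perp\to0$.

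Let $\tau$ be a stationary state of $\tilde V_0$. Because of the reset,
\[
\tau=\Gamma\tau\Gamma^*+\mu\otimes1_\A
\]
for some $\mu\ge0$ on $\hi$. Taking the trace against $P$ gives $\tr[\mu\,\tr_\A P]=0$. The operator $\tr_\A P=\bigoplus1\otimes\rho_\alpha$ has support $\mathcal R$. On the other hand $\mu\le\tr_\A\tau$, and $\tr_\A\tau$ is stationary for $V_0$, hence supported on $\mathcal R$. Therefore $\mu=0$. It follows that $\tau=\Gamma^t\tau\Gamma^{*t}$ for all $t$, so $\tr[P^\perp\tau]=0$.

The range of $P$ is invariant, so the operators $\tilde V_0(t)^*P^\perp\tilde V_0(t)$ decrease to a fixed point $F$ with $0\le F\le P^\perp$. The expectation of $F$ in any state equals its expectation in the Ces\`aro limit of the evolved states. That limit is stationary, so $F=0$.
\end{proof}

We need a stable version of this. Let $Y_t:\hi\otimes\A\to\hi\otimes\A\otimes\hk'$ be contractions with $\|Y_t-\tilde V_0u_t\|\le C\delta$. Choose $m$ with $\|P^\perp\tilde V_0(m)\|\le\frac12$. By (S1), a product of $m$ consecutive $Y_t$ is within $Cm\delta$ of $\tilde V_0(m)u$ for a unitary $u\in\N$, and $P^\perp\tilde V_0(m)uP=0$. Hence $\|P^\perp\bY(t+m)\|\le\frac12\|P^\perp\bY(t)\|+Cm\delta$, and so
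\begin{equation}\label{eq.leak}
\|P^\perp\bY(t)\|\le C(\delta+e^{-ct}).
\end{equation}

\subsection{Proof of Theorem \ref{th.main}}
We pass the true output through the absorber, and the reduced output through a decoder which simulates $\M$ and $\A$. We then show that the two results are close.

\emph{The decoder.} Define $D_0:(\M\otimes\A)\otimes(\C|0\rangle\oplus\kk)\to\M\otimes\hk\otimes\A$ by
\[
D_0(\xi\otimes|0\rangle)=S\xi,\qquad D_0(\xi\otimes\eta)=\langle\Omega_\alpha|\xi\rangle\,\eta\quad(\eta\in\M^\perp\otimes\A_\alpha).
\]
These pieces are contractions with mutually orthogonal domains and mutually orthogonal ranges. So $D=AD_0$ is a contraction with memory $\M\otimes\A$, which reads one reduced unit and emits one unit $\hk'$. For $e\in\E_\alpha$ and $\xi\in\M_\alpha\otimes\A$,
\[
D_0L_Z(e\otimes\xi)=\langle\Omega_\alpha|\xi\rangle Z\iota e=ZP(e\otimes\xi).
\]
Hence $DW_t$ leaves $\hi\otimes\A\subset\E\otimes\M\otimes\A$ invariant, and acts there as the contraction
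\[
Y_t=\tilde V_0u_te^{ih_t}\sqrt{1-\pi(Q_t)}+\tilde Z_tP .
\]
It is to be compared with $\tilde V_t=\tilde V_0u_t\sqrt{1-Q_t}+\tilde Z_t$. Both sequences satisfy \eqref{eq.leak}.

\emph{One step.} Call an operator $F$ on $\hi\otimes\A$ \emph{negligible} if
\[
PFP=O(\delta^4),\qquad PFP^\perp,\ P^\perp FP=O(\delta^3),\qquad P^\perp FP^\perp=O(\delta^2).
\]
We write $\approx$ for equality up to a negligible operator. Put $I_t=1+[b_t,P]$. We claim that
\begin{equation}\label{eq.step}
\tilde V_t^*I_tY_t\approx I_{t-1}.
\end{equation}
Let $Q^\circ=Q_t-\pi(Q_t)$. By \eqref{eq.abs} and $V_0^*Z_t=0$,
\begin{align*}
\tilde V_t^*Y_t&=\sqrt{1-Q_t}\,e^{ih_t}\sqrt{1-\pi(Q_t)}+Q_tP\\
&=1-\tfrac12Q^\circ+Q^\circ P-\pi(Q_t)P^\perp+ih_t+O(\delta^4).
\end{align*}
Since $PQ^\circ P=0$, we have $Q^\circ=Q^\circ P+PQ^\circ+P^\perp Q^\circ P^\perp$. Therefore
\begin{equation}\label{eq.one}
\tilde V_t^*Y_t\approx1+\tfrac12[Q^\circ,P]+ih_tP .
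\end{equation}
Next write $v=\tilde V_0u_t$. As $b_t=O(\delta^2)$,
\[
\tilde V_t^*[b_t,P]Y_t=v^*[b_t,P]v+\tilde Z_t^*[b_t,P]v+v^*[b_t,P]\tilde Z_tP+O(\delta^4).
\]
From $vP=PvP$ and $Pb_tP=0$ we get $[b_t,P]vP=b_tvP$ and $Pv^*[b_t,P]=-Pv^*b_t$. So the first term agrees with $[T_t(b_t),P]$ outside the $P^\perp P^\perp$ block, where it is $O(\delta^2)$. The other two terms are $O(\delta^3)$. By \eqref{eq.b} their $PP$ block is
\[
\bigl(\pi(Z_t^*b_tV_0u_t)-\pi(u_t^*V_0^*b_tZ_t)\bigr)P=-ih_tP .
\]
Thus $\tilde V_t^*[b_t,P]Y_t\approx[T_t(b_t),P]-ih_tP$. Add this to \eqref{eq.one} and use $b_{t-1}=T_t(b_t)+\frac12Q^\circ$ to obtain \eqref{eq.step}.

\emph{All steps.} Let $F_t=\tilde V_t^*I_tY_t-I_{t-1}$. Telescoping gives
\[
\tilde\bV(n)^*I_n\bY(n)-I_0=\sum_{t=1}^n\tilde\bV(t-1)^*F_t\bY(t-1).
\]
By \eqref{eq.step} and \eqref{eq.leak}, the $t$-th term has norm at most
\[
C\bigl(\delta^4+\delta^3(\delta+e^{-ct})+\delta^2(\delta+e^{-ct})^2\bigr).
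\]
Since $I_t=1+O(\delta^2)$, we conclude that
\begin{equation}\label{eq.overlap}
\|\tilde\bV(n)^*\bY(n)-1\|\le C(\delta^2+n\delta^4).
\end{equation}

\emph{The channels.} Start the memory $\A$ in a fixed unit vector $a$. Running the absorber for $n$ steps gives an isometry $A_n:\hk^{\otimes n}\to\A\otimes\hk'^{\otimes n}$. Running the decoder gives a contraction $D_n:\M\otimes(\C\oplus\kk)^{\otimes n}\to\M\otimes\A\otimes\hk'^{\otimes n}$. Neither depends on the parameters, and for $\varphi\in\hi$
\[
\tilde\bV(n)(\varphi\otimes a)=A_n\bV(n)\varphi,\qquad\bY(n)(\varphi\otimes a)=D_n\bW(n)\varphi .
\]
Put $\varepsilon=\delta+\sqrt n\,\delta^2+e^{-cn}$ and $\tilde\omega=A_n\bV(n)\rho\bV(n)^*A_n^*$. By \eqref{eq.overlap} and \eqref{eq.contr}, both $A_n\bV(n)-D_n\bW(n)$ and $D_n^*A_n\bV(n)-\bW(n)$ have norm at most $C\varepsilon$ on $\hi$. Consequently
\begin{equation}\label{eq.two}
\|D_n\omega_n^{\rm red}D_n^*-\tr_\E\tilde\omega\|_1\le C\varepsilon,\qquad\|D_n^*(\tr_\E\tilde\omega)D_n-\omega_n^{\rm red}\|_1\le C\varepsilon .
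\end{equation}
Moreover $\tr_{\E\otimes\M}\tilde\omega=A_n\omega_nA_n^*$. So the map $\mathsf S_n(\cdot)=A_n^*\tr_\M[D_n\,\cdot\,D_n^*]A_n$ has the required accuracy.

For the other direction we must recreate $\M$, which the observer does not hold. Let $\Xi$ be the channel from $\A$ to $\M\otimes\A$ which measures the block $\alpha$ and prepares $\Omega_\alpha$. The $\E_\alpha$ are mutually orthogonal, so
\[
\Xi\bigl(\tr_{\E\otimes\M}[P\tilde\omega P]\bigr)=\tr_\E[P\tilde\omega P].
\]
By \eqref{eq.leak}, $\|\tilde\omega-P\tilde\omega P\|_1\le C\varepsilon$. Hence $\Xi(A_n\omega_nA_n^*)$ is within $C\varepsilon$ of $\tr_\E\tilde\omega$. By \eqref{eq.two} we may take $\mathsf T_n(\cdot)=D_n^*\,\Xi(A_n\,\cdot\,A_n^*)D_n$. Completing both maps to channels ends the proof. \qed

\subsection{Proof of Proposition \ref{prop.sharp}}
Let $\hi=\C^2$, $\hk=\C^3$ and $V_0|i\rangle=|0\rangle\otimes|i\rangle$ for $i=0,1$. This chain is split, with $\E=\C$ and stationary state $|0\rangle$. For $y\in\{0,\delta\}$ take $u_t=1$, the initial state $|1\rangle$, and
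\[
Z|0\rangle=\delta\,|1\rangle\otimes|0\rangle,\qquad Z|1\rangle=y\,|0\rangle\otimes|2\rangle .
\]
The operator $L_Z$ does not depend on $y$, and $h_t=0$ because all matrices are real. So the two reduced outputs coincide. The Le Cam distance is therefore at least half the distance between the true outputs $\omega^0$ and $\omega^\delta$.

In the standard bases, the emitted letters and the final state are distributed as in a classical chain. This chain moves from $0$ to $1$ with probability $\delta^2$. From $1$ it always returns to $0$, emitting the letter $2$ with probability $y^2$. For $y=\delta$, the probability $p$ that a $2$ appears satisfies
\[
p\ge\max\{\delta^2,\ 1-(1-\delta^4)^{\lfloor n/2\rfloor}\}\ge c\min\{1,\delta^2+n\delta^4\}.
\]
Let $\psi_y$ be the unnormalised output vector with final state $|0\rangle$. Then $\omega^y-|\psi_y\rangle\langle\psi_y|$ is positive, with trace at most $\delta^2$. Let $\Pi$ project onto the words containing a $2$. Then $\Pi\psi_0=0$ and $\|\Pi\psi_\delta\|^2\ge(1-\delta^2)p$. Hence
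\[
\|\omega^\delta-\omega^0\|_1\ge\|\Pi\psi_\delta\|\,\|\psi_\delta\|-2\delta^2\ge(1-\delta^2-2\delta)\sqrt p\ge\tfrac25\sqrt p .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{th.limit}}
By Theorem \ref{th.main} we may replace $V_{n,s}$ by its reduced chain $W_{n,s}$, at a cost $O(n^{-1/2})$. Let $\vartheta(x)=U^*xU$ on all of $\B(\E)$, and let primes refer to $s'$. Since $h_t=O(n^{-3/2})$, the map $\mathcal W(x)=W_{n,s}^*xW_{n,s'}$ satisfies, uniformly on $\Theta\times\Theta$,
\[
\mathcal W=(\id+n^{-1}\Li^0)\vartheta+O(n^{-3/2}),\qquad\Li^0(x)=(iH-\tfrac12\ell^*\ell)x+x(-iH'-\tfrac12\ell'^*\ell')+\ell^*x\ell' .
\]
The Hamiltonians commute with $U$, and $U^{*t}\ell U^t=\sum_\lambda\lambda^t\ell_\lambda$. So the Ces\`aro limit of $\vartheta^t\Li^0\vartheta^{-t}$ is $\Li=\Li_{s,s'}$. Conjugation by $\vartheta$ is diagonalisable with unimodular eigenvalues. Hence $\Li$ commutes with $\vartheta$, and $\Li^0=\Li+\mathcal G-\vartheta\mathcal G\vartheta^{-1}$ for a map $\mathcal G$ depending linearly on $\Li^0$. It follows that
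\[
\mathcal W=(\id+\mathcal G/n)\,e^{\Li/n}\vartheta\,(\id+\mathcal G/n)^{-1}+O(n^{-3/2}),\qquad\mathcal W^n\vartheta^{-n}=e^{\Li}+O(n^{-1/2}).
\]
By \eqref{eq.ker}, Lemma \ref{lem.gram} applies to $X_n(s)=U^{*n}W_{n,s}(n)$ and $X(s)=\mathsf W_s$. This proves part 1.

For part 2 it suffices to show that $\rho_{n,s}\to\tau_s\circ\pi$ uniformly in $s$. Uniqueness makes $\tau_s$ continuous. By compactness it is enough to take a subsequence with $s_n\to s$ and $\rho_{n,s_n}\to\rho$, and to identify $\rho$. This state is stationary for $V_0$, so $\rho=\tau\circ\pi$ with $\tau\circ\vartheta=\tau$. For $x\in\N^U$ we have $Z^*xV_0=0$, whence
\[
n\,(V_{n,s_n}^*xV_{n,s_n}-x)\to i[H,x]-\tfrac12(Z^*Zx+xZ^*Z)+Z^*xZ .
\]
The left side has expectation zero in $\rho_{n,s_n}$. The image of the right side under $\pi$ is $\Li^0(x)$, taken with $s'=s$. So $\tau\circ\Li^0=0$ on $\N^U$.

The maps $\Li^0$ and $\Li$ preserve $\N$. For $x\in\N$, let $\bar x\in\N^U$ be its average under $\vartheta$. Invariance of $\tau$ gives $\tau(\Li x)=\tau(\Li^0\bar x)=0$. Hence $\tau=\tau_s$. \qed

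\subsection{Proof of Corollary \ref{cor.heis}}
Suppose first that the stationary state is unique, so that $\N^U=\C1$. Pass to the dilation and use Lemma \ref{lem.chart}(i). Conjugation by $e^{iG}$ does not change stationary outputs. The coordinate $H$ is a scalar of order $n^{-1/2}$, and $V_{e^{-iH},Z}=e^{-iH}V_{1,e^{iH}Z}$. So we may replace the two chains by $V_{n,s_n}$ and $V_{n,s_n'}$, with $s_n$ bounded and $s_n-s'_n\to0$. Their stationary states converge to that of $V_0$. Part 1 of Theorem \ref{th.limit} and the continuity of $\omega_\infty$ give $d_n\to0$.

Now let $\N^U\neq\C1$. The restriction of $V_0$ to $\mathcal R$ is split, and its perturbations extend to $\hi$ as in \eqref{eq.ext}. So we may assume that $V_0$ is split. Write $1=q_1+\dots+q_m$ with $m\ge2$ minimal projections of $\N^U$, and put $q_{m+1}=q_1$. On a cycle of length $p$ through $\alpha$, the algebra $\N^U$ is isomorphic to the commutant of $U^p|_{\E_\alpha}$. Hence $q_k\E$ has an orthonormal basis $e_{k\alpha}\in\E_\alpha$, with $\alpha$ running through one cycle.

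Since $\dim\hk\ge2$, counting dimensions shows that every cycle contains a block $\beta$ with $\M_\beta^\perp\ne0$. Choose such a block $\beta(k)$ in the cycle of $q_{k+1}$, and unit vectors $\eta_{k\alpha}\in\M^\perp_{\beta(k)}\otimes\A_\alpha$. For $\gamma>0$ and $\kappa\ge0$, choose $Z$ and $H$ so that
\[
L_Ze_{k\alpha}=\sqrt\gamma\,e_{k+1,\beta(k)}\otimes\eta_{k\alpha},\qquad H=\kappa\sum_{k=1}^mkq_k ,
\]
and put $s(\kappa)=(H,Z)$. Then $\mathsf L^*\mathsf L=\gamma1$ and $\mathsf Lq_k=q_{k+1}\mathsf L$.

The vacuum has probability $e^{-\gamma}$ for every initial state. For $r\ge1$, each matrix element of \eqref{eq.wave} in the basis $e_{k\alpha}$ equals, up to a constant phase, a fixed vector times $\exp(i\kappa\sum_l\nu_lt_l)$ with all $\nu_l\in\{1,1-m\}$. By the Riemann--Lebesgue lemma, the non-vacuum parts of the matrix elements of $\mathsf W_{s(\kappa)}$ tend weakly to zero as $\kappa\to\infty$.

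Let $\Pi$ be the finite rank projection onto the span of these parts at $\kappa=0$. Its probability is $1-e^{-\gamma}$ at $\kappa=0$, and tends to zero as $\kappa\to\infty$, uniformly in the initial state. Fix $\gamma$ and then $\kappa$ so large that
\[
\|\omega_\infty(s(0),\rho)-\omega_\infty(s(\kappa),\rho')\|_1\ge2-\epsilon\qquad\text{for all }\rho,\rho'.
\]
The chains $V_{n,s(0)}$ and $V_{n,s(\kappa)}$ differ by $O(n^{-1})$, and part 1 of Theorem \ref{th.limit} gives $\liminf d_n\ge2-\epsilon$. \qed

\section{Conclusions}

Both parts of the theory of \cite{GK} have a version which needs no ergodicity. The output of any chain determines its core. Near any chain, the output is statistically equivalent to that of a weakly coupled system made of the non-decaying degrees of freedom. Local asymptotic normality corresponds to this system being one-dimensional, and Heisenberg scaling appears when it has a non-trivial conserved quantity.

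Some questions are not settled here. The limit model is in general not Gaussian, and we have not determined its optimal measurements. Proposition \ref{prop.sharp} concerns our reduced chain only, and a model with higher order jumps might remain accurate beyond the radius $n^{-1/4}$. Finally, the absorber acts on the whole output, so the method does not apply to mixed inputs or to partially observed outputs.

\begin{thebibliography}{99}
\bibitem{GK} M. Gu\c t\u a and J. Kiukas, Equivalence classes and local asymptotic normality in system identification for quantum Markov chains, Commun. Math. Phys. 335 (2015), 1397; arXiv:1402.3535.
\bibitem{GKG} F. Girotti, J. Kiukas and M. Gu\c t\u a, Asymptotic statistical theory of irreducible quantum Markov chains, arXiv:2603.20761.
\bibitem{CBG} C. Catana, L. Bouten and M. Gu\c t\u a, Fisher informations and local asymptotic normality for continuous-time quantum Markov processes, J. Phys. A 48 (2015), 365301.
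\bibitem{GK2} M. Gu\c t\u a and J. Kiukas, Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics, J. Math. Phys. 58 (2017), 052201.
\bibitem{BGN} C. Butucea, M. Gu\c t\u a and M. Nussbaum, Local asymptotic equivalence of pure quantum states ensembles and quantum Gaussian white noise, arXiv:1705.03445.
\bibitem{CG} C. Catana and M. Gu\c t\u a, Heisenberg versus standard scaling in quantum metrology with Markov generated states and monitored environment, arXiv:1403.0116.
\bibitem{MGLG} K. Macieszczak, M. Gu\c t\u a, I. Lesanovsky and J. P. Garrahan, Dynamical phase transitions as a resource for quantum enhanced metrology, arXiv:1411.3914.
\bibitem{ZC} P. Zanardi and L. Campos Venuti, Coherent quantum dynamics in steady-state manifolds of strongly dissipative systems, Phys. Rev. Lett. 113 (2014), 240406.
\bibitem{MGLG2} K. Macieszczak, M. Gu\c t\u a, I. Lesanovsky and J. P. Garrahan, Towards a theory of metastability in open quantum dynamics, Phys. Rev. Lett. 116 (2016), 240404.
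\bibitem{BHS} L. Bouten, R. van Handel and A. Silberfarb, Approximation and limit theorems for quantum stochastic models with unbounded coefficients, J. Funct. Anal. 254 (2008), 3123.
\bibitem{SRZ} K. Stannigel, P. Rabl and P. Zoller, Driven-dissipative preparation of entangled states in cascaded quantum-optical networks, arXiv:1112.1690.
\bibitem{YHP} D. Yang, S. F. Huelga and M. B. Plenio, Efficient information retrieval for sensing via continuous measurement, arXiv:2209.08777.
\bibitem{GG} A. Godley and M. Gu\c t\u a, Adaptive measurement filter: efficient strategy for optimal estimation of quantum Markov chains, arXiv:2204.08964.
\bibitem{GGG} F. Girotti, A. Godley and M. Gu\c t\u a, Estimating quantum Markov chains using coherent absorber post-processing and pattern counting estimator, arXiv:2408.00626.
\bibitem{AP} S. Attal and Y. Pautrat, From repeated to continuous quantum interactions, Ann. Henri Poincar\'e 7 (2006), 59.
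\bibitem{Davies} E. B. Davies, Markovian master equations, Commun. Math. Phys. 39 (1974), 91.
\bibitem{BJKW} O. Bratteli, P. E. T. Jorgensen, A. Kishimoto and R. F. Werner, Pure states on $\mathcal O_d$, J. Operator Theory 43 (2000), 97.
\bibitem{DKS} K. R. Davidson, D. W. Kribs and M. E. Shpigel, Isometric dilations of non-commuting finite rank $n$-tuples, Canad. J. Math. 53 (2001), 506.
\bibitem{WP} M. M. Wolf and D. P\'erez-Garc\'ia, The inverse eigenvalue problem for quantum channels, arXiv:1005.4545.
\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, Commun. Math. Phys. 93 (1984), 301.
\end{thebibliography}

\end{document}
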